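# Limits of linear integral action for bilinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider set-point regulation of saturated bilinear plants that are stable and have nonzero DC gain for every admissible constant input. If the homogeneous dynamics is uniformly exponentially stable under arbitrary input variations, a low-gain integrator achieves global regulation to any interior reference. We show that exponential stability cannot be weakened to uniform boundedness, even if the integrator is replaced by a linear time-invariant regulator with integral action, of any finite order and with any anti-windup scheme. We construct one plant on which all these regulators fail, while the nonlinear regulator of Ripa, Astolfi, Hamroun and Regruto succeeds with the same measurements. We also construct plants of dimension $O(m^{33})$ that admit a global linear regulator, but for which its least order is exactly $2^m$. In both examples only part of the state is measured.

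## 1 Introduction

Bilinear models describe processes that are actuated through a flow rate or a duty cycle, such as heat exchangers and power converters. These processes are usually regulated by a linear compensator that contains an integrator and an anti-windup device. Nonlinear regulators need a more detailed model, so it is useful to know whether they are ever necessary.

Low-gain integral control of stable nonlinear plants goes back to Desoer and Lin [2], whose monotonicity condition was relaxed in [3]. A saturating integrator gives a large region of attraction [4], and global stability when the plant has the asymptotic gain property [5].

In [1], Ripa, Astolfi, Hamroun and Regruto give two global designs for saturated bilinear plants of dimension $n$. The first combines forwarding [6] with an observer. It is nonlinear and has order $n+1$. The second is a pure integrator and needs stronger assumptions. An example in [1] shows that the two sets of assumptions differ, but it does not show that the integrator actually fails. The authors also state that generic linear controllers cannot offer the guarantees of the first design, without proving an impossibility result.

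Several obstructions to linear control are known in other settings. Saturated static linear feedback does not globally stabilize a chain of three or more integrators [7]. Some compact families of discrete-time linear plants can be robustly stabilized only by nonlinear dynamic feedback [8]. The order of a stable compensator for a linear plant is not bounded in terms of the plant order [9]. The work closest to ours is by Zhao, Zhu and Guo [10], who construct a robot manipulator that no PID controller with three scalar gains regulates globally. They also use exact sinusoidal solutions. Here the plant is known and open-loop stable, and the controller has arbitrarily many parameters.

We prove two lower bounds for plants to which the first design of [1] applies. For one such plant, no linear regulator with integral action is global. For a family of such plants, global linear regulators exist, but their order is superpolynomial in $n$. Both examples lie on the boundary of the class in which a pure integrator suffices.

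The examples come from one construction. We take a Carleman lifting [11] of a linear filter and let its constant coordinate decay, unless the filtered input solves a prescribed polynomial differential equation. Along suitable oscillating solutions of that equation, the initial state sets the amplitude and phase of the output freely. A linear regulator must then have a zero at some frequency of each such solution. The first example uses a level set of the Teager–Kaiser energy $\dot p^2-p\ddot p$ [12].

Section 2 states the results and gives a small explicit example. Section 3 contains the proofs, and Section 4 lists open questions.

**Notation.** The symbol $|\cdot|$ stands for the Euclidean norm and the corresponding operator norm, and $\partial=d/dt$. Trigonometric polynomials are real and periodic. Their *frequencies* are the positive $\omega$ with a nonzero Fourier coefficient. Differential inequalities hold almost everywhere.

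## 2 Regulation by linear output feedback

### 2.1 Problem statement

As in [1], the plant is

$$
\dot x=Ax+(Bx+b)\operatorname{sat}(u)+E,\qquad e=Cx-r,\qquad y=Dx. \tag{1}
$$

Here $x\in\mathbb R^n$, the input $u$ and the error $e$ are scalar, and $\operatorname{sat}$ is the projection onto $\mathcal U=[\underline u,\overline u]$. The signals $e$ and $y$ are measured. Set

$$
F_u=A+Bu,\quad \pi(u)=-F_u^{-1}(bu+E),\quad g_u=B\pi(u)+b,\quad \mu=|B|\max\{|\underline u|,|\overline u|\}.
$$

The DC gain is $(C\pi)'(u)=-CF_u^{-1}g_u$. A reference is *interior* if $r=C\pi(u_{ss})$ with $\underline u<u_{ss}<\overline u$. We recall the assumptions of [1], with the matrix inequalities in Schur complement form.

**Assumption 1.** For all $u\in\mathcal U$: (a) $F_u$ is Hurwitz; (b) $CF_u^{-1}g_u\ne0$.

**Assumption 2.** There are $Q\succ0$, $Y$ and $\nu,\epsilon>0$ such that

$$
QA+A^\top Q-YD-D^\top Y^\top+\nu^{-1}Q^2+(\nu\mu^2+2\epsilon)I\preceq0. \tag{2}
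$$

**Assumption 3.** For all $u\in\mathcal U$:

(a) there are $P\succ0$ and $\nu,\epsilon>0$ with $PF_u+F_u^\top P+\nu^{-1}P^2+(\nu\mu^2+2\epsilon)I\preceq0$;

(b) $C(F_u+Bv)^{-1}g_u\neq0$ whenever $|v|\le\overline u-\underline u$.

We call a regulator *global* if the closed loop has a globally asymptotically stable equilibrium at which $e=0$. For interior references, [1, Theorem 1] gives a global nonlinear regulator of order $n+1$ under Assumptions 1 and 2. Under Assumption 3, [1, Theorem 2] gives a global pure integrator. We allow a much larger class of linear controllers.

**Definition 1.** A *linear regulator of order $N$* is a system

$$
\dot\chi=G\chi+He+H_yy+H_0,\qquad u=J\chi+Ke+K_yy+K_0, \tag{3}
$$

with state $\chi=(z,\eta)\in\mathbb R\times\mathbb R^{N-1}$, whose first state equation is $\dot z=e$. Its constant coefficients may depend on the plant and on $r$. Anti-windup is allowed: the state equation is required to hold only where $\underline u<u<\overline u$, and is arbitrary elsewhere.

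This covers PI and filtered PID control, linear observers, back-calculation, conditional integration and the saturating integrator of [4].

### 2.2 The limit of integral gain feedback

For measurable $u:[0,\infty)\to\mathcal U$, let $\Phi_u(t)$ be the transition matrix of $\dot x=F_{u(t)}x$ from time $0$. Consider the condition

$$
|\Phi_u(t)|\le Me^{-\lambda t}\quad\text{for all }u(\cdot)\text{ and all }t\ge0. \tag{4}
$$

Assumption 3(a) implies (4) with $\lambda>0$. Indeed, the matrix $P$ associated with the midpoint of $\mathcal U$ is a common Lyapunov matrix, by Young's inequality. The next statement therefore extends [1, Theorem 2] for interior references. It is a counterpart of the global result of [5] for an unmodified integrator, and its proof is a standard singular perturbation argument.

**Proposition 1.** *Suppose that (4) holds with $\lambda>0$, that Assumption 1(b) holds, and that $r$ is interior. Let $\sigma$ be the sign of the DC gain. Then $\dot z=e$, $u=u_{ss}-\sigma kz$ is a global regulator for all sufficiently small $k>0$.*

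*Proof.* See Section 3.1. ∎

Our main results concern the case $\lambda=0$. We call a plant *borderline* if:

- $\mathcal U=[-1,1]$ and $C\pi(u)=u$;
- Assumptions 1, 2 and 3(b) hold;
- $|\Phi_u(t)|\le3$ for all $u(\cdot)$ and all $t\geq0$.

The interior references of a borderline plant are $r\in(-1,1)$. The nonlinear regulator of [1] is global for each of them.

**Theorem 1.** *There is a borderline plant of dimension $106$ that has no global linear regulator for any $r\in(-1,1)$.*

*More precisely, fix such an $r$ and a linear regulator of order $N$ for which the closed loop has an isolated equilibrium with $e=0$. For all but at most $N$ values of $\omega\in[\frac12,1]$, the closed loop has a $2\pi/\omega$-periodic solution along which $|u|<1$ and $e$ is a nonzero sinusoid.*

*Proof.* See Section 3.3. ∎

Thus the condition $\lambda>0$ in Proposition 1 cannot be replaced by $\lambda\ge0$, and additional linear dynamics does not move this threshold.

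### 2.3 Order of linear regulators

One might hope that whenever a global linear regulator exists, there is one of order polynomial in $n$. This is also false.

**Theorem 2.** *For each integer $m\ge2$ there is a borderline plant of dimension $n=O(m^{33})$ such that, for every $r\in(-1,1)$, the least order of a global linear regulator is exactly $2^m$. This order is attained without anti-windup.*

*Proof.* See Section 3.4. ∎

These plants need linear order at least $\exp(cn^{1/33})$, with an absolute constant $c>0$, whereas nonlinear order $n+1$ suffices.

**Remark 1.** The plants in both theorems are not minimal realizations. Started at any equilibrium, each of them responds to every input exactly like the saturated first-order lag $1/(s+1)$. Hence no condition on the steady-state input-output map or on the linearized transfer functions that this lag satisfies can replace Assumption 3(a).

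**Remark 2.** The heat exchanger of [1], with positive flow rates and distinct inlet temperatures, lies on the favorable side of the threshold. The Lyapunov matrix in the proof of [1, Lemma 2] does not depend on $u$, so (4) holds with $\lambda>0$.

### 2.4 Numerical illustration

If the bound on $\Phi_u$ is not required, thirteen states are enough to defeat all linear regulators. Let $\mathcal U=[-1,1]$, and write $u$ for the saturated input. Take $\dot w=-w+u$ and three copies, indexed by $i=0,1,2$, of

$$
\begin{aligned}
\dot c&=-\tfrac1{81}c+2\zeta_3-\tfrac13u\zeta_2, &\qquad \dot\zeta_1&=-\zeta_1+\tfrac13uc,\\
\dot\zeta_2&=-\zeta_2+\zeta_1, & \dot\zeta_3&=-2\zeta_3+\tfrac13u\zeta_1 .
\end{aligned}
$$

Let $Cx=w+c_0+3\zeta_{1,2}+3(\zeta_{2,1}-\zeta_{2,2})$, where the first index denotes the copy, and let $y=(c_0,c_1,c_2)$.

For constant $u$, each copy has characteristic polynomial

$$
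(s+\tfrac1{81})(s+1)^2(s+2)-\tfrac19u^2s .
$$

If $\operatorname{Re}s\ge0$, the first term has modulus greater than $2|s|$. Hence $F_u$ is Hurwitz for $|u|\le3$. Since $\pi(u)=(u,0,\dots,0)$ and $g_u=b$, Assumptions 1 and 3(b) hold. Moreover, $\mu=\frac13$ and $x^\top(A-2D^\top D)x\le-\frac12|x|^2$. Thus (2) holds with $Q=I$, $Y=2D^\top$, $\nu=3$ and $\epsilon=\frac16$.

Now let $p=\cos(\omega t)/(3\omega)$ and $u=(\partial+1)^2p$. For $\omega\in[\frac12,2]$ we have $|u|\le\frac56$, and

$$
(p+\dot p)^2-up=\dot p^2-p\ddot p=\tfrac19 .
$$

Consequently, each copy has a solution with arbitrary constant $c$ and

$$
\zeta_1=\tfrac c3(p+\dot p),\qquad \zeta_2=\tfrac c3p,\qquad \zeta_3=\tfrac c{18}(p+\dot p)^2 .
$$

With $w=p+\dot p$, the output is $Cx=c_0+(1+c_1)p+(1+c_2)\dot p$. Its mean, amplitude and phase are arbitrary, and $y$ is constant. Lemma 2 below then excludes every linear regulator, for every interior reference.

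For instance, take $r=0$ and $u=-kz$. The choice $\omega=1$, $(c_0,c_1,c_2)=(0,\frac2k-1,-1)$ gives the closed-loop solution

$$
u=-\tfrac23\sin t,\qquad e=\tfrac{2}{3k}\cos t .
$$

Lowering the gain only makes this error larger.

## 3 Proofs

### 3.1 Two results on linear regulators

We first prove a version of Proposition 1 with a filter and a disturbance. The proposition is the case in which both are absent.

**Lemma 1.** *Under the hypotheses of Proposition 1, let $G_R$ be Hurwitz and apply*

$$
\dot z=e,\qquad \dot\eta=G_R\eta+H_Re,\qquad u=u_{ss}-\sigma k(z+J_R\eta+K_Re), \tag{5}
$$

*where now $e=Cx-r+\delta(t)$. For all sufficiently small $k>0$ the following holds. If $\delta=0$, the equilibrium $(\pi(u_{ss}),0,0)$ is globally asymptotically and locally exponentially stable. If $\delta$ is continuous and tends to zero, every solution converges to this point.*

*Proof.* Define the norm $\|x\|=\sup_{t,u(\cdot)}e^{\lambda t}|\Phi_u(t)x|$. Concatenation of inputs gives $\|\Phi_u(t)x\|\le e^{-\lambda t}\|x\|$. Decreasing $\lambda$ if necessary, choose a norm for $\eta$ with the same property for $e^{G_Rt}$. Put

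$$
u_z=\operatorname{sat}(u_{ss}-\sigma kz),\qquad \varphi=x-\pi(u_z),\qquad \psi=C\pi(u_z)-r .
$$

The DC gain does not vanish and $u_{ss}$ is interior. Hence $z\psi\le0$ and $|\psi|\ge a_1\min\{k|z|,1\}$ for some $a_1>0$. We have

$$
\dot\varphi=F_{\operatorname{sat}(u)}\varphi+g_{u_z}(\operatorname{sat}(u)-u_z)-\pi'(u_z)\dot u_z,
$$

where $|\operatorname{sat}(u)-u_z|\le k|J_R\eta+K_Re|$ and $|\dot u_z|\le k|e|$. So there is $\Gamma>0$, independent of $k$, such that $|e|\le|\psi|+\Gamma\|\varphi\|+|\delta|$ and

$$
\begin{aligned}
\partial|z|&\le-|\psi|+\Gamma\|\varphi\|+|\delta|,\\
\partial\|\varphi\|&\le-\lambda\|\varphi\|+k\Gamma(|e|+\|\eta\|),\\
\partial\|\eta\|&\le-\lambda\|\eta\|+\Gamma|e| .
\end{aligned}
$$

Let $W=|z|+(2\Gamma/\lambda)\|\varphi\|+\sqrt k\|\eta\|$. Take $k$ so small that $2k\Gamma^2/\lambda+\sqrt k\,\Gamma\le\frac12$ and $2k\Gamma^2/\lambda\le\lambda\sqrt k/2$. Then, for some $a_2>0$,

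$$
\dot W\le-\tfrac12\big(|\psi|+\Gamma\|\varphi\|+\lambda\sqrt k\|\eta\|\big)+\tfrac32|\delta|\le-a_2\min\{W,1\}+\tfrac32|\delta| .
$$

The map $z\mapsto\pi(u_z)$ is globally Lipschitz, so $W$ lies between two positive multiples of the distance to the equilibrium. All the claims follow. ∎

Next we isolate the obstruction to linear regulation.

**Definition 2.** Let $\mathcal U=[-1,1]$, and let $u_*$ be a nonzero trigonometric polynomial with zero mean and $\max|u_*|<1$. We call $u_*$ *free* if the following holds for every trigonometric polynomial $f$, of any mean, whose frequencies are among those of $u_*$: the plant driven by $u_*$ has a solution with the period of $u_*$ along which $Cx=f$ and $y$ is constant.

**Lemma 2.** *Suppose that $\mathcal U=[-1,1]$, Assumption 1 holds, $C\pi(u)=u$ and $|r|<1$. Consider a linear regulator of order $N$ for which the closed loop has an isolated equilibrium with $e=0$. Then*

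$$
\Delta(s)=\det\begin{pmatrix}sI-G&-H\\ J&K\end{pmatrix}
$$

*is a nonzero real polynomial of degree at most $N$. If $u_*$ is free and $\Delta(i\omega)\ne0$ at every frequency $\omega$ of $u_*$, then the closed loop has a solution with the period of $u_*$ along which $u=u_*$. Its error has zero mean and no frequencies other than those of $u_*$. The error contains each such frequency $\omega$ for which $i\omega$ is not an eigenvalue of $G$.*

*Proof.* At the equilibrium, $\operatorname{sat}(u)=r$, so $u=r$ and (3) is valid nearby. A nonzero vector in $\ker G\cap\ker J$ would produce a line of equilibria. Thus $\binom GJ$ is injective. Its first row is zero, and deleting that row leaves an invertible $N\times N$ matrix $G'$. The first row of the matrix defining $\Delta(0)$ is $(0,\dots,0,-1)$. Therefore $\Delta(0)=\pm\det G'\neq0$. The degree bound is clear.

Write $u_*=\operatorname{Re}\sum_\omega\hat u_\omega e^{i\omega t}$. At each frequency, the equations

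$$
(i\omega I-G)\hat\chi_\omega=H\hat e_\omega,\qquad J\hat\chi_\omega+K\hat e_\omega=\hat u_\omega
$$

have a solution, and $\hat e_\omega\ne0$ if $i\omega I-G$ is invertible. Summing gives real signals $\chi_*,e_*$ of zero mean with $\dot\chi_*=G\chi_*+He_*$ and $u_*=J\chi_*+Ke_*$.

Since $u_*$ is free, the plant has a periodic solution with $Cx=r+e_*$ and $y\equiv\bar y$. It remains to solve

$$
G\bar\chi=-H_y\bar y-H_0,\qquad J\bar\chi=-K_y\bar y-K_0 .
$$

The first scalar equation is $0=0$, because $\dot z=e$. The others have matrix $G'$ and are solvable. Then $\chi=\bar\chi+\chi_*$ closes the loop. As $|u_*|<1$, the anti-windup scheme is never active. ∎

### 3.2 Plants with prescribed free inputs

Let $1\le\rho\le\ell$ and $d\geq1$ be integers. Let $q$ be a polynomial on $\mathbb R^\ell$ of degree at most $d$ such that

$$
q\ge0,\qquad q(a,0,\dots,0)>0\quad\text{for all }a\in\mathbb R. \tag{6}
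$$

For a signal $p$, write $q[p]=q(p,\dot p,\dots,p^{(\ell-1)})$. In this subsection, $u\in[-1,1]$ denotes the saturated input.

*An auxiliary filter.* Let $S\in\mathbb R^{\ell\times\ell}$ have entries $-1$ on the diagonal, $1$ on the subdiagonal and $0$ elsewhere. Then $v^\top Sv\le-\gamma|v|^2$, where $\gamma=1-\cos\frac{\pi}{\ell+1}\in(0,1]$. With $\beta=\gamma/(3d)$ and $\mathbf e_1$ the first unit vector, consider

$$
\dot v=Sv+\beta\mathbf e_1u,\qquad p=v_\ell/\beta . \tag{7}
$$

Thus $(\partial+1)^\ell p=u$ and $v_i=\beta(\partial+1)^{\ell-i}p$. Hence $(p,\dots,p^{(\ell-1)})=\Lambda v$ for an invertible matrix $\Lambda$. The ball $|v|\le\beta/\gamma$ is forward invariant. It contains the equilibria $v_u$ for $|u|\le1$, and $\Lambda v_u=(u,0,\dots,0)$.

*The lifting.* Let $\theta(v)=(v,v^{\otimes2},\dots,v^{\otimes d})$. It takes values in the orthogonal sum $\mathcal Z$ of the spaces of symmetric tensors of degrees $1,\dots,d$. We use orthonormal coordinates on $\mathcal Z$, whose dimension is $\binom{\ell+d}{d}-1$. On the invariant ball, $|\theta(v)|\le\sum_{j\ge1}3^{-j}=\frac12$. The product rule gives

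$$
\partial\,\theta(v)=(A_0+uB_0)\theta(v)+ub_0 .
$$

On degree $j$, the matrix $A_0$ is the sum of $j$ copies of $S$, one acting on each tensor factor. The map $(c,\zeta)\mapsto b_0c+B_0\zeta$ sends degree $j-1$ to degree $j$, for $1\le j\le d$, with $c$ counted as degree $0$. It does so by summing the $j$ possible insertions of $\beta\mathbf e_1$. Since $\beta d=\gamma/3$,

$$
\zeta^\top A_0\zeta\le-\gamma|\zeta|^2,\qquad |b_0c+B_0\zeta|\le\tfrac\gamma3|(c,\zeta)| . \tag{8}
$$

*The plant.* Choose $h\in\mathcal Z$ with $q(\Lambda v)=q(0)+h^\top\theta(v)$, and $\kappa>0$ with $\kappa|h|\le\gamma/3$. A *block* is the system

$$
\dot c=-\kappa\big(q(0)c+h^\top\zeta\big),\qquad \dot\zeta=(A_0+uB_0)\zeta+ub_0c . \tag{9}
$$

The plant consists of $\dot w=-w+u$ and $\rho+1$ blocks $\xi_i=(c_i,\zeta_i)$, $0\le i\le\rho$. Its outputs are

$$
Cx=w+c_0+\sum_{i=1}^{\rho}\big(\Lambda\zeta_i^{[1]}\big)_i,\qquad y=(c_0,\dots,c_\rho), \tag{10}
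$$

where $\zeta^{[1]}\in\mathbb R^\ell$ is the component of degree one. This is a system (1) with $E=0$ and dimension

$$
n=1+(\rho+1)\tbinom{\ell+d}{d}. \tag{11}
$$

The filter (7) is used only in the analysis.

**Lemma 3.** *The plant just defined has the following properties.*

*(i) It is borderline.*

*(ii) Let $p$ be a nonzero trigonometric polynomial with zero mean and at most $\rho/2$ frequencies. If $q[p]\equiv0$ and $\max|(\partial+1)^\ell p|<1$, then $(\partial+1)^\ell p$ is free.*

*(iii) Take any input and any initial state, and let $v$ solve (7) with $v(0)=0$. Then $x$ is bounded, each $c_i$ converges, and $\zeta_i-c_i\theta(v)\to0$. Either all $\xi_i$ tend to zero, or $q(\Lambda v(t))\to0$.*

*Proof.* Consider one block. Let $v$ be any solution of (7) in the invariant ball, driven by the same input, and put $\tilde\zeta=\zeta-c\,\theta(v)$. Then

$$
\dot c=-\kappa\big(q(\Lambda v)c+h^\top\tilde\zeta\big),\qquad \dot{\tilde\zeta}=(A_0+uB_0)\tilde\zeta-\dot c\,\theta(v).
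$$

Using $q\ge0$, (8) and $|\theta(v)|\le\frac12$, we get

$$
\begin{aligned}
\partial|c|&\le-\kappa q(\Lambda v)|c|+\tfrac\gamma3|\tilde\zeta|,\\
\partial|\tilde\zeta|&\le-\tfrac{2\gamma}3|\tilde\zeta|+\tfrac12\big(\kappa q(\Lambda v)|c|+\tfrac\gamma3|\tilde\zeta|\big).
\end{aligned}
$$

Hence $V=|c|+|\tilde\zeta|$ satisfies

$$
\dot V\le-\tfrac\kappa2\,q(\Lambda v)|c|-\tfrac\gamma6|\tilde\zeta| . \tag{12}
$$

(i) Taking $v(0)=0$ gives

$$
|\xi(t)|\le\tfrac32V(t)\le\tfrac32V(0)\le3|\xi(0)|,
$$

so $|\Phi_u(t)|\le3$. For constant $u\in\mathcal U$, take $v\equiv v_u$ instead. Then $V$ is a norm on the block, and it decays exponentially by (6) and (12). This is Assumption 1(a).

For every real $u$, the matrix $A_0+uB_0$ is block triangular and invertible. An equilibrium of (9) therefore has $\zeta=c\,\theta(v_u)$ and $q(\Lambda v_u)c=0$, so it is zero by (6). Thus $F_u$ is invertible for every real $u$. We obtain $\pi(u)=(u,0,\dots,0)$, $g_u=b$ and $CF_{u'}^{-1}g_u=-1$ for all real $u,u'$. This gives $C\pi(u)=u$ and Assumptions 1(b) and 3(b).

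A block contributes to $x^\top(A-D^\top D)x$ at most

$$
-c^2+\tfrac\gamma3|c||\zeta|-\gamma|\zeta|^2\le-\tfrac{5\gamma}6|\xi|^2,
$$

and $w$ contributes $-w^2$. Also $\mu\le\gamma/3$ by (8). Take $Q=I$, $Y=D^\top$, $\nu=3/\gamma$ and $\epsilon=\gamma/2$. The left side of (2) is then at most $(-\frac53+\frac13+\frac13+1)\gamma I=0$. So Assumption 2 holds.

(ii) The input $(\partial+1)^\ell p$ has zero mean and the same frequencies as $p$. Let $v=\Lambda^{-1}(p,\dots,p^{(\ell-1)})$, which solves (7) for this input. Since $q[p]\equiv0$, any constants $c_i$ give a plant solution

$$
\xi_i=c_i(1,\theta(v)),\qquad w=(\partial+1)^{\ell-1}p .
$$

Along it $y$ is constant, and

$$
Cx=(\partial+1)^{\ell-1}p+c_0+\sum_{i=1}^\rho c_i\,p^{(i-1)} .
$$

If $p$ has $j\le\rho/2$ frequencies, then $p,\dots,p^{(2j-1)}$ are linearly independent by the Vandermonde determinant. Together with the constants, they span all trigonometric polynomials with frequencies among those of $p$. Hence the input is free.

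(iii) Boundedness follows from (i) and the equation for $w$. By (12), $q(\Lambda v)|c|$ and $|\tilde\zeta|$ are integrable. So $\dot c$ is integrable and $c$ converges. As $V$ converges, $|\tilde\zeta|$ converges too, and its limit is zero. If all $c_i$ tend to zero, so do all $\xi_i$. Otherwise $q(\Lambda v(t))$ is integrable. It is also Lipschitz in $t$, so it tends to zero. ∎

### 3.3 Proof of Theorem 1

Apply Section 3.2 with $\ell=3$, $d=4$, $\rho=2$ and

$$
q[p]=\big(9(\dot p^2-p\ddot p)-1\big)^2 .
$$

Condition (6) holds, since $q(a,0,0)=1$. By (11), the dimension is $1+3\cdot35=106$.

The signal $p=\cos(\omega t)/(3\omega)$ satisfies $q[p]\equiv0$. The sinusoid $(\partial+1)^3p$ has squared amplitude $(1+\omega^2)^3/(9\omega^2)$. This is a convex function of $\omega^2$, equal to $125/144$ at $\omega=\frac12$ and to $8/9$ at $\omega=1$. By Lemma 3(ii), the sinusoid is free for every $\omega\in[\frac12,1]$.

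Each of the real polynomials $\Delta(s)$ and $\det(sI-G)$ has at most $N/2$ zeros on the positive imaginary axis. For every other $\omega\in[\frac12,1]$, Lemma 2 gives the required periodic solution. A globally asymptotically stable equilibrium is isolated and excludes such solutions. So no linear regulator is global. ∎

### 3.4 Proof of Theorem 2

We construct a polynomial differential equation of degree $16$ whose solutions have $2^{m-1}$ possible lowest frequencies. The amplitudes of the higher components store the binary digits that select the lowest frequency. All components scale with that frequency, so one pair of zeros of the regulator cannot exclude two of the choices.

*Step 1: reading amplitudes.* Let $\tau_0<\dots<\tau_m$ be the first $m+1$ primes divided by $2$, so that $\tau_0=1$. Consider signals

$$
p(t)=\sum_{j=0}^m\big(a_je^{i\tau_j\omega t}+\bar a_je^{-i\tau_j\omega t}\big),\qquad \omega>0,\quad a_j\in\mathbb C. \tag{13}
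$$

They have period $4\pi/\omega$. Let $\mathcal T$ be the set of ratios $\pm\tau_j/\tau_{j'}$, and let $d_0=4(m+1)^2\ge|\mathcal T|$. By Lagrange interpolation, for each $\tau\in\mathcal T$ there is a real homogeneous polynomial $L_\tau(s,s')$ of degree $d_0$ with

$$
L_\tau(s,\tau s)=s^{d_0},\qquad L_\tau(s,\tau's)=0\quad\text{for }\tau'\in\mathcal T\setminus\{\tau\}.
$$

For $1\le j\le m$ and $0\le k\le m+1$, take the polynomial

$$
\tfrac12(-s_1^2)^k\,L_{-1}(s_1,s_2)\,L_{\tau_j}(s_1,s_3)\,L_{-\tau_j}(s_1,s_4). \tag{14}
$$

Replace each monomial $s_1^{i_1}s_2^{i_2}s_3^{i_3}s_4^{i_4}$ by $p^{(i_1)}p^{(i_2)}p^{(i_3)}p^{(i_4)}$. The result $I_{j,k}[p]$ is a real quartic form in $p,\dots,p^{(\ell-1)}$, where $\ell=3d_0+2m+3$. It vanishes on constant signals.

For a signal (13), $I_{j,k}[p]$ is a sum over quadruples of exponents $s_1,\dots,s_4\in\{\pm i\tau_0\omega,\dots,\pm i\tau_m\omega\}$, weighted by (14). The weight vanishes unless $s_2=-s_1$ and $s_3=-s_4=\tau_js_1$. By unique factorization into primes, the last condition forces $s_1=\pm i\omega$. Only two quadruples remain, and therefore

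$$
I_{j,k}[p]\equiv\omega^{3d_0+2k}|a_0|^2|a_j|^2 . \tag{15}
$$

*Step 2: the differential equation.* Choose $\alpha>0$ with $1+2^{m-1}\alpha<\min_j(\tau_{j+1}/\tau_j)^2$, and set

$$
\Omega=\big\{\sqrt{1+\alpha l}:\ l=0,1,\dots,2^{m-1}-1\big\}.
$$

The numbers $\tau_j\omega$, for $0\le j\le m$ and $\omega\in\Omega$, are pairwise distinct. Let $\sigma_k$ be the $k$-th elementary symmetric function of $\tau_0^2,\dots,\tau_m^2$. Consider the equations

$$
\begin{aligned}
&I_{j,0}(I_{j,0}-1)=0\quad(2\le j\le m),\qquad I_{1,0}=1,\\
&I_{1,1}=1+\alpha\sum_{j=2}^m2^{j-2}I_{j,0},\qquad I_{1,k+1}=I_{1,1}I_{1,k}\quad(1\le k\le m),\\
&\sum_{k=0}^{m+1}\sigma_k\,I_{1,k}\,p^{(2m+2-2k)}=0 .
\end{aligned} \tag{16}
$$

Let $q_0$ be the sum of the squares of their residuals. It has degree at most $16$. It satisfies (6) because of the equation $I_{1,0}=1$. We need two facts about its zeros.

(A) *Every $p\in C^{\ell-1}(\mathbb R)$ with $q_0[p]\equiv0$ has the form (13), with $\omega\in\Omega$ and $a_0\ne0$.*

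Indeed, for $j\geq2$ the continuous functions $I_{j,0}[p]$ take values in $\{0,1\}$, so they are constant. Thus $I_{1,1}\equiv\omega^2$ for some $\omega\in\Omega$, and $I_{1,k}\equiv\omega^{2k}$. The last equation of (16) becomes $\prod_j(\partial^2+\tau_j^2\omega^2)p=0$, which gives (13). Finally, $I_{1,0}=1$ and (15) give $a_0\neq0$.

(B) *For each $\omega\in\Omega$ there is a nonzero signal $p_\omega$ of the form (13) with $q_0[p_\omega]\equiv0$.*

Write $\omega^2=1+\alpha\sum_{j=2}^m2^{j-2}\varepsilon_j$ with $\varepsilon_j\in\{0,1\}$, and put $\varepsilon_1=1$. Take $a_0=1$ and $a_j=\varepsilon_j\omega^{-3d_0/2}$ for $j\geq1$. Then (15) gives (16).

Choose $M_0>\max_{\omega\in\Omega}\max_t|(\partial+1)^\ell p_\omega(t)|$, and let $q(\cdot)=q_0(M_0\,\cdot)$. Apply Section 3.2 with this $q$, with $d=16$ and with $\rho=2m+2$. The resulting plant is borderline. Since $\ell=O(m^2)$, its dimension (11) is $O(m^{33})$. By (B) and Lemma 3(ii), all the inputs $(\partial+1)^\ell p_\omega/M_0$ are free.

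*Step 3: lower bound.* Suppose that a linear regulator of order $N$ is global. Its closed loop has no nonconstant periodic solution. By Lemma 2, for each $\omega\in\Omega$ there is $j$ with $\Delta(i\tau_j\omega)=0$. These $2^{m-1}$ zeros are distinct, and their conjugates are zeros as well. Hence $N\ge\deg\Delta\ge2^m$.

*Step 4: upper bound.* Define $R$ by

$$
\frac1s+R(s)=\frac{\prod_{\omega\in\Omega}(1+s^2/\omega^2)}{s\,(s+1)^{2^m-1}} . \tag{17}
$$

Then $R$ is proper, and it has a realization $(G_R,H_R,J_R,K_R)$ of order $2^m-1$ with $G_R$ Hurwitz. Use the regulator (5) with $u_{ss}=r$ and $\sigma=1$. It has order $2^m$. Choose its gain $k$ by Lemma 1, applied to the scalar plant $\dot w=-w+\operatorname{sat}(u)$ with output $w$.

The closed-loop vector field has linear growth, so its solutions exist for all $t\ge0$. Fix one. By Lemma 3(iii), $x$ is bounded. Hence $e$, $\dot e$ and $\eta$ are bounded, and $u$ and $z$ are globally Lipschitz in time. We claim that all $\xi_i$ tend to zero.

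Suppose not. Then $q(\Lambda v(t))\to0$ by Lemma 3(iii). By the Arzelà–Ascoli theorem, there are times $t_j\to\infty$ along which the translates of $x$, $v$, $\eta$ and $\operatorname{sat}(u)$ converge locally uniformly on $\mathbb R$. Denote the limits by $x^*$, $v^*$, $\eta^*$ and $s^*$. The function $p^*=v^*_\ell/\beta$ satisfies $q[p^*]\equiv0$ and $(\partial+1)^\ell p^*=s^*$. By (A), for some $\omega\in\Omega$, both $v^*$ and $s^*$ are trigonometric polynomials of period $4\pi/\omega$. Moreover, $s^*$ has a nonzero Fourier coefficient at $\omega$.

The sequence $u(t_j)$ is bounded, since otherwise the Lipschitz property would give $s^*\equiv1$ or $s^*\equiv-1$. Passing to a subsequence, the translates of $u$ and $z$ also converge, to $u^*$ and $z^*$. The limits solve the closed loop, and $\operatorname{sat}(u^*)=s^*$. As $|s^*|=1$ only at isolated times, continuity gives $u^*=s^*$ everywhere.

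By Lemma 3(iii), each $\xi_i^*$ is a constant multiple of $(1,\theta(v^*))$, so it has period $4\pi/\omega$. The function $w^*$ is a bounded solution on $\mathbb R$ of a stable linear equation with periodic forcing, so it has the same period. Hence so do $e^*$ and, by the same argument, $\eta^*$. The last equation of (5) shows that $z^*$ has this period too. Taking Fourier coefficients at $\omega$ in (5) gives

$$
\hat u^*_\omega=-k\Big(\frac1{i\omega}+R(i\omega)\Big)\hat e^*_\omega=0
$$

by (17). This contradicts $u^*=s^*$ and proves the claim.

It follows that $\delta=Cx-w$ tends to zero. Since $e=w-r+\delta$, Lemma 1 gives $(w,z,\eta)\to(r,0,0)$. Thus the equilibrium is globally attractive.

All $\xi_i$ vanish at this equilibrium, so the Jacobian there is block triangular. The diagonal blocks for the $\xi_i$ are Hurwitz by Assumption 1(a). The block for $(w,z,\eta)$ is Hurwitz by Lemma 1. The equilibrium is therefore stable, and the regulator is global. ∎

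## 4 Conclusion and perspectives

For plants with nonzero DC gain and interior references, uniform exponential stability under arbitrary inputs makes one integrator sufficient. Under uniform boundedness alone, global regulation with integral action may require a linear regulator of superpolynomial order, or may be impossible for every linear regulator. The nonlinear design of [1] covers both situations with $n+1$ states. Its nonlinearity is therefore necessary at the level of generality of Assumptions 1 and 2.

Three questions remain open. First, our proofs use that $y$ is constant along the periodic solutions, so they do not cover linear feedback of the full state. Second, we do not show that the initial states for which regulation fails have positive measure, so almost global regulation is not excluded. Third, the exponent $33$ has not been optimized, and the least order of a linear regulator might be exponential in $n$ itself.
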